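# Learning When to Ask for Help: Minimax Rates for the Rejector of a Legacy Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning to help, a device with a fixed classifier pays a fee to send some inputs to a server. The server can be retrained later, but the rejector that selects these inputs runs on the device and is hard to change after deployment. We ask how much data the rejector alone needs. For rejectors of VC dimension $v$ and servers that label $d$ cells, the bound of Wu and Sarwate gives regret $O(\sqrt{(v+d)/n})$. We determine the minimax regret up to constant factors. In the binary model with a randomized client, small constant regret takes $\Theta(v^{1/3}d^{2/3})$ samples for $v\le d$, although training the server takes $\Omega(d)$. With $K\ge3$ labels, a deterministic client and fixed $v$, there is a threshold in the costs. The rejector needs $\Theta(d^{1-1/(2K-3)})$ samples above it and $\Theta(d/\log d)$ below it.

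## I. Introduction

A device whose model is built into hardware can remain useful by offloading difficult inputs to an edge server. Wu and Sarwate [1] formalize this as *learning to help*. The client's classifier is fixed, and one trains a rejector on the device together with a classifier on the server. Their Theorem 1 bounds the excess risk of the trained pair by the complexities of both classes. The server is meant to be much richer than the rejector, so its term dominates.

The two components need not be finished at the same time. The rejector ships with the device, while the server can keep improving. This suggests judging a rejector by its performance with a fully trained server. That performance depends on a classifier which the data available at deployment may be far too scarce to learn.

We determine how far the bound of [1] can be improved for this purpose when the server's task is described by $d$ cells. Our contributions are:

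- We find the minimax regret for all $n,v,d$ when the costs make at most one answer worth its fee at each input. This covers the binary model of [1] and Chow's multiclass rejection problem.
- For three or more labels we locate a cost threshold below which the saving over [1] is only logarithmic. We find the exact logarithms when the rejector is much simpler than the server.
- The upper bounds come from surrogates that compare labels within a cell. They train no server and need no estimate of the client's conditional error.

## II. Problem Formulation

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, and $|u|=\sum_yu_y$ for $u\ge0$. Logarithms are natural. The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ never depend on $n,v,d$. They may depend on $K$, the costs and the family $\mathcal Q$ below.

An example $Z=(X,Y)\in\mathcal X\times[K]$ has input law $\mu$ and label probabilities $\eta(x)\in\Delta_K$. As in [1], the client outputs a label $M$ with known law $q(x)$, independently of $Y$ given $X$. We require $q(x)$ to lie in a fixed family $\mathcal Q\subseteq\Delta_K$. For *deterministic* clients $\mathcal Q$ is the set of vertices, and for *randomized* clients it is $\Delta_K$.

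We identify a rejector with the set $r\subseteq\mathcal X$ that it sends to the server $e:\mathcal X\to[K]$. The risk is
$$R(r,e)=\mathbb E\big[\mathbf 1_{X\notin r}\mathbf 1_{M\ne Y}+\mathbf 1_{X\in r}(c_e+c_1\mathbf 1_{e(X)\ne Y})\big].$$
Throughout, $0<c_e<1$ and $c_1\ge1$. Let $R^B$ be the minimum risk over all pairs. The *regret* of a rejector is
$$\operatorname{Reg}(r)=\inf_eR(r,e)-R^B,$$
where the infimum is over all servers.

The learner knows $q$, a rejector class $\mathcal R$ of VC dimension at most $v\ge1$, and a partition of $\mathcal X$ into at most $d$ cells. Rejectors may cut across cells. Let $\mathcal E$ be the class of servers that are constant on each cell. A distribution is *well specified* if some $(r^*,e^*)\in\mathcal R\times\mathcal E$ has risk $R^B$. The comparison with the Bayes risk in [1, Theorem 1] also needs this hypothesis.

From $n$ independent examples, the learner must output a member of $\mathcal R$, since the device has to run it. The minimax regret is
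$$\mathfrak M(n,v,d)=\sup_{\mathcal X,q,\mathcal R,\text{cells}}\ \inf_{\hat r}\ \sup_{\text{well specified}}\mathbb E\operatorname{Reg}(\hat r).$$
Because $\operatorname{Reg}(\hat r)\le R(\hat r,\hat e)-R^B$, joint empirical risk minimization as in [1] gives $\mathfrak M\lesssim\sqrt{(v+d)/n}$.

## III. Related Work

### A. Learning to Reject

The reject option goes back to Chow [3]. Herbei and Wegkamp [4] proved rates for it, and Cortes, DeSalvo and Mohri [5] introduced a separate rejector class. Bousquet and Zhivotovskiy [6] showed that abstention permits rates of order $d/n$, up to logarithms. These guarantees concern a trained predictor, which is out of reach when $n\ll d$.

### B. Learning to Defer and to Help

Consistent surrogates are known for deferral [7], multiclass rejection [8] and multiclass help [2]. They train the rejector with or after a predictor. Charusaie et al. [9] show that the predictor's complexity can be paid for on a second labeled sample. We have no such sample. Peale et al. [10] route using higher-order calibration, which also concerns several labels for one input. We know of no earlier minimax rate for a rejector chosen before its predictor can be trained.

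### C. Inference from Few Samples

Kong and Valiant [11] estimate the error of the best linear model from too few samples to fit it. Polynomial statistics on cells, and lower bounds that hide light cells among heavy ones, come from distribution testing [12], [13]. The exponents $2/3$ and $6/7$ in those papers are the ones we obtain for $k=2$ and $k=4$ below. Our task is to select from a VC class, with label probabilities that vary within cells.

Theorem 2 uses the moment matching and sample splitting methods of [14], [15], and interpolation nodes adapted from Špalek [16]. Corners are also known to make testing hard in Gaussian models [17]. Our selection rule is a pairwise comparison of the kind used in [18].

## IV. Learning the Rejector for a Legacy Client

### A. Bayes-optimal decision rules

The gain from asking and receiving answer $j$ is
$$G_j(x,y)=1-q_y(x)-c_e-c_1\mathbf 1_{y\ne j},\qquad |G_j|\le b:=c_1+c_e.$$
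Put $g_j(x)=\sum_y\eta_y(x)G_j(x,y)$ and $g=\max_jg_j$. Then $R(r,e)=\mathbb P(M\ne Y)-\int_rg_{e(x)}(x)\,d\mu$, which gives the Bayes rules of [1], [2]. Outside a null set, which we discard,
$$g_{e^*(x)}(x)=g(x)\ge0\ \text{ on }r^*,\qquad g\le0\ \text{ off }r^*.$$
Consequently
$$\operatorname{Reg}(r)=\int_{r\triangle r^*}|g|\,d\mu. \tag{1}$$

We call the model *exclusive* if there is $\gamma>0$ such that, for all $q\in\mathcal Q$ and $\eta\in\Delta_K$, at most one label has $g_j>-\gamma$.

The model has *order* $k\ge1$ if every $q\in\mathcal Q$ has at most $k$ coordinates that are at most $1-c_e$, and some $q\in\mathcal Q$ has $k$ coordinates strictly below $1-c_e$. Thus $k$ counts the answers that could be worth the fee. There are three main examples.

- **Two labels.** The less likely label has $g_j\le-c_e$, so the model is always exclusive. Deterministic clients have $k=1$. Randomized clients have $k=2$ when $c_e<1/2$.
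- **Deterministic clients, $K\ge3$.** Here $k=K-1$. Every label except a most likely one has $g_j\le1-c_e-c_1/2$. The model is therefore exclusive when $c_e+c_1/2>1$.
- **Chow's problem.** A uniformly random client with $c_1=1$ is equivalent to abstention at cost $1-1/K-c_e$. If this cost lies in $(0,1/2)$, the model is exclusive with $k=K$.

### B. Minimax Bounds

**Theorem 1.** *In an exclusive model of order $k$, for all $n,v,d\ge1$,*
$$\mathfrak M(n,v,d)\asymp\min\left\{1,\ \sqrt{\frac vn}+\frac dn\left(\frac vd\log\Big(1+\frac nd\Big)\right)^{1/(2k)}\right\}.$$

The proof is in Appendices B–E. For $k=1$ the first term dominates, so the server's complexity disappears. For $k=2$ and $n\le d$, the second term is of order $v^{1/4}d^{1/2}n^{-3/4}$. The next theorem shows that the cost condition for $K\ge3$ is a true threshold.

**Theorem 2.** *Let $K\ge3$, let clients be deterministic, and suppose $c_e+c_1/2<1$. If $d$ is sufficiently large and $v(1+\log n)\le d^{1/4}$, then*
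$$\mathfrak M(n,v,d)\asymp\min\left\{1,\ \frac d{n\log d}+\sqrt{\frac d{n\log^3d}}\right\}.$$
*The lower bound holds for every $n$, even when $\mathcal R$ has only two members.*

The proof is in Appendices F and G. For a fixed small target regret and $v\le d$, the theorems give these sample sizes.

| Model | Samples, up to constants |
|---|---|
| Binary, deterministic | $v$ |
| Binary, randomized, $c_e<1/2$ | $v^{1/3}d^{2/3}$ |
| $K\ge3$, deterministic, $c_e+c_1/2>1$ | $d\,(v/d)^{1/(2K-3)}$ |
| $K\ge3$, deterministic, $c_e+c_1/2<1$, $v\le d^{1/5}$ | $d/\log d$ |

### C. Surrogate Loss

We now describe the learner for Theorem 1. For each $x$, choose a set $J(x)$ of $k$ labels containing every $j$ with $q_j(x)\le1-c_e$. Labels outside $J(x)$ have negative gain. Refine the cells so that $J$ is constant on each. This multiplies $d$ by at most $\binom Kk$, and we keep writing $d$ for the new bound.

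For $k$ examples in one cell, define the symmetric function
$$H(z_1,\dots,z_k)=-\sum_{\psi}\prod_{i=1}^k\big(-G_{\psi(i)}(z_i)\big),$$
where $\psi$ ranges over bijections $[k]\to J$. For $K=k=2$ this is
$$H(z,z')=-G_1(z)G_2(z')-G_2(z)G_1(z').$$
Its mean reveals whether asking pays, without identifying the right answer.

**Lemma 1.** *Let $x_1,\dots,x_k$ lie in one cell, and let $h$ be the mean of $H$ over independent labels at these inputs. If all $x_i$ belong to $r^*$, then $h\gtrsim\sum_i|g(x_i)|$. If none does, then $-h\gtrsim\sum_i|g(x_i)|$.*

For $A\subseteq\mathcal X$, make one list per cell of the examples falling in $A$, in order of arrival. Define two statistics:

- $T_1(A)$ is the sum of $H$ over all windows of $k$ consecutive entries of a list.
- $T_2(A)$ is the sum of $H$ over the lists of length exactly $k$.

The first controls heavy cells, and the second has less noise on light cells. Set
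$$\sigma_1=\sqrt{vn},\qquad \sigma_2=\sqrt{vd\log(1+n/d)}\le\sigma_1,\qquad T=\frac{T_1}{\sigma_1}+\frac{T_2}{\sigma_2}.$$
The learner returns
$$\hat r\in\arg\min_{r\in\mathcal R}\Phi(r),\qquad \Phi(r)=\max_{r'\in\mathcal R}\big[T(r'\setminus r)-T(r\setminus r')\big]. \tag{2}$$
When one of $r,r'$ is $r^*$, each set difference lies entirely inside or entirely outside $r^*$, so Lemma 1 applies. Theorem 2 uses the same rule with another statistic $T$.

## V. Comparisons

**Where cells come from.** In an exclusive model, the best label at a point with $g\ge0$ leads all others by at least $\gamma/c_1$. Hence the condition on $e^*$ is automatic if $\|\eta(x)-\eta(x')\|_\infty<\gamma/(2c_1)$ within each cell. For Lipschitz $\eta$, the number $d$ can be a covering number at a scale independent of $n$.

**Training the server, and general server classes.** The next result shows that the rejector is strictly easier to learn than the pair. It also shows that VC dimension alone cannot replace the cells.

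**Proposition 1.** *Let $K=2$, $c_1=1$, $c_e<1/2$ and $q\equiv(1/2,1/2)$.*

*(a) Every learner of a pair has worst-case expected excess risk $\gtrsim\min\{1,d/n\}$, even if $r^*$ is known.*

*(b) If $\mathcal E$ may be any class of VC dimension $d$, the minimax regret of the rejector is $\gtrsim\min\{1,d/n\}$, even for $v=1$.*

The proof is in Appendix H.

## VI. Conclusion

A legacy device can learn when to ask for help from polynomially fewer examples than its server needs to provide that help. The exponent is set by the number of answers that could be worth the fee. Once two answers can be worth it at the same input, the saving becomes logarithmic.

Our results are statistical, and we do not claim that (2) can be computed efficiently. We leave open the critical line $c_e+c_1/2=1$ for $K\ge3$, the case $c_1<1$, and the rate in Theorem 2 for larger $v$.

## Appendix

### A. Conventions and standard tools

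We assume the usual measurability conditions on $\mathcal R$.

A $\operatorname{Poi}(n/2)$ variable exceeds $n$ with probability at most $\exp(-n/6)$, which both upper bounds absorb. After changing $n$ by a constant factor, we may therefore give the learner one or two independent samples of size $\operatorname{Poi}(n)$. Different cells then receive independent data.

Let $\mathcal A=\{r\setminus r':r,r'\in\mathcal R\}$. All suprema over $A$ are over this class. Given $N$ sample points, let $\#(A,A')$ count those in $A\triangle A'$. By Haussler's bound [19], $\mathcal A$ has a cover of $\#$-radius $t\in(0,N]$ and size at most $(CN/t)^{2v}$.

Suppose a centered process $V_A$, with $V_\emptyset=0$, has sub-Gaussian increments with variance proxy $C\min\{D,\#(A,A')\}$. Dudley's inequality [20] gives
$$\Big\|\sup_A|V_A|\Big\|_2\lesssim\int_0^{\sqrt{\min(D,N)}}\sqrt{v\log(CN/t^2)}\,dt\lesssim\sqrt{vD\log(1+N/D)}\le\sqrt{vN}. \tag{3}$$
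Now take a bounded function $\varphi$ and a Poisson sample of mean size $m$. Conditioning on the size and symmetrizing, we obtain
$$\mathbb E\sup_A\Big|\sum_i\varphi(Z_i)\mathbf 1_A(X_i)-m\,\mathbb E[\varphi\mathbf 1_A]\Big|^2\lesssim vm. \tag{4}$$

For a set $A$ and a cell $S$, write
$$\Lambda_S=n\mu(A\cap S),\qquad\rho_S=n\int_{A\cap S}|g|\,d\mu\le b\Lambda_S.$$

### B. Proof of Lemma 1

By independence, $h=-\sum_\psi\prod_i(-g_{\psi(i)}(x_i))$.

Suppose all points are in $r^*$, and let $j^*\in J$ be the value of $e^*$ on their cell. Then $g_{j^*}(x_i)=g(x_i)\ge0$, and all other gains are at most $-\gamma$. A bijection with $\psi(i)=j^*$ contributes at least $\gamma^{k-1}g(x_i)$ to $h$. Summing proves the first claim.

Suppose no point is in $r^*$. Every entry in row $i$ of the matrix $(-g_j(x_i))_{i\in[k],j\in J}$ is at least $|g(x_i)|$. Mark one entry per row so that all unmarked entries are at least $\gamma$.

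If the marks share a column, then as before $-h\ge\gamma^{k-1}\sum_i|g(x_i)|$. Otherwise each row has $k-1$ unmarked entries and every column has at least one. Hall's theorem then gives a bijection avoiding all marks, so $-h\ge\gamma^k\ge\gamma^k(kb)^{-1}\sum_i|g(x_i)|$. ∎

### C. Proof of the upper bound in Theorem 1

Let $W(A)$ be the sum of $|g(X_i)|$ over examples in lists of length at least $k$. Let $\bar T_1$ be the conditional mean of $T_1$ given the inputs. Let $\bar T_2$ and $\bar W$ be the unconditional means, regarded as fixed functions of $A$.

**Step 1: uniform deviations.** We show that $\mathbb E\xi\lesssim1$, where
$$\xi=\frac{\sup_A|T_1-\bar T_1|}{\sigma_1}+\frac{\sup_A|T_2-\bar T_2|}{\sigma_2}+\frac{\sup_A|W-\bar W|}{\sigma_1}.$$

Inserting or deleting one list entry creates or destroys at most $2k$ windows. So $T_1(A)-T_1(A')$ is a signed sum of at most $2k\,\#(A,A')$ bounded terms, and each label occurs in at most $2k$ of them. Given the inputs, the bounded differences inequality gives variance proxy $C\,\#(A,A')$. Apply (3) with $D=N$.

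Next, $T_2(A)$ is a sum over independent cells of bounded functions of the examples in $A\cap S$. After symmetrizing over cells, its increments have variance proxy $C\min\{d,\#(A,A')\}$. Apply (3) with $D=d$, and then Jensen's inequality in $N$.

Finally, $W(A)$ equals $\sum_i|g(X_i)|\mathbf 1_A(X_i)$ minus the contribution of the lists shorter than $k$. The first part is handled by (4). The second is again a sum of bounded cell functions, with deviation $\lesssim\sigma_2\le\sigma_1$.

**Step 2: comparison with $r^*$.** By Lemma 1, $\bar T_1$ and $\bar T_2$ are nonnegative on subsets of $r^*$ and nonpositive on sets disjoint from it. Thus $\Phi(\hat r)\le\Phi(r^*)\le2\xi$. Taking $r'=r^*$ in $\Phi(\hat r)$ shows that both $A=r^*\setminus\hat r$ and $A=\hat r\setminus r^*$ satisfy
$$|\bar T_1(A)|\le4\sigma_1\xi,\qquad|\bar T_2(A)|\le4\sigma_2\xi.$$
Fix either set.

**Step 3: heavy cells.** Every example counted by $W$ lies in a window, so Lemma 1 gives $W(A)\lesssim|\bar T_1(A)|$. Also
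$$\bar W(A)=\sum_S\rho_S\,\mathbb P(\operatorname{Poi}(\Lambda_S)\ge k-1).$$
Therefore $\sum_{\Lambda_S>1}\rho_S\lesssim\bar W(A)\lesssim\sigma_1\xi$.

**Step 4: light cells.** By Lemma 1,
$$|\bar T_2(A)|=\sum_S\exp(-\Lambda_S)\frac{n^k}{k!}\int_{(A\cap S)^k}|h|\,d\mu^k\gtrsim\sum_{\Lambda_S\le1}\Lambda_S^{k-1}\rho_S\gtrsim\sum_{\Lambda_S\le1}\rho_S^k.$$
Hölder's inequality gives $\sum_{\Lambda_S\le1}\rho_S\lesssim d^{1-1/k}(\sigma_2\xi)^{1/k}$.

By (1) and Jensen's inequality, $n\,\mathbb E\operatorname{Reg}(\hat r)\lesssim\sigma_1+d^{1-1/k}\sigma_2^{1/k}$. Together with $\operatorname{Reg}\le b$, this is the claimed bound. ∎

### D. A lemma for the lower bounds

Fix a constant client law $q\in\mathcal Q$. Regard each $g_j$ as the linear form
$$g_j(u)=\sum_yu_y(1-q_y-c_e-c_1\mathbf 1_{y\ne j}),$$
and put $g(u)=\max_jg_j(u)$. At the uniform probability vector, every $g_j$ equals $(1-1/K)(1-c_1)-c_e<0$.

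Let $Q_0,Q_1$ be finitely supported laws on $[0,\infty)^K$, with $g\le0$ under $Q_0$ and $g\ge0$ under $Q_1$. Write $\operatorname{Poi}(u)$ for a vector of independent Poisson counts, and $P_i$ for its law when $u\sim Q_i$.

**Lemma 2.** *Suppose that integers $s\ge1$, $B\ge2$ and a number $\rho>0$ satisfy the following.*

1. *$vsB\,\mathbb E_{Q_i}|u|\lesssim n$ for $i=0,1$.*
2. *A sum of $s$ independent copies of $g(u)$, $u\sim Q_1$, is at least $\rho$ with probability at least $0.9$.*
3. *Either $s\,\mathrm{KL}(P_1\|P_0)\le\frac16\log B$, or $B=2$ and $s\,\mathrm{TV}(P_0,P_1)\le\frac14$.*

*Then $\mathfrak M(n,v,vs)\gtrsim v\rho/n$. If $Q_1$ is a point mass, one cell suffices in place of $vs$.*

*Proof.* Take $\mathcal X=([v]\times[s]\times[B])\cup\{x_0\}$. The first two coordinates specify the cell, and $x_0$ joins any cell. For $\theta\in[B]^v$, let $r_\theta=\{(t,i,\theta_t):t\in[v],i\in[s]\}$. No two points of the same group $t$ are shattered, so this class has VC dimension at most $v$.

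Draw $\theta$ uniformly. Independently draw $u(x)\sim Q_1$ for $x\in r_\theta$, and $u(x)\sim Q_0$ for the other $x\ne x_0$. Give $x_0$ a uniform vector of total $10n$. Set $U=\sum_x|u(x)|$ and $\mathbb P(x,y)=u_y(x)/U$.

The rejector $r_\theta$ is Bayes optimal and sends one point per cell, so this distribution is well specified. If $Q_1$ is a point mass, a constant server is optimal on $r_\theta$, so one cell suffices.

Reveal independent $\operatorname{Poi}(u(x))$ counts. If they contain at least $n$ examples, run the learner on the first $n$ in a random order. Given $u$, these form an i.i.d. sample. Otherwise output a fixed rejector. Call the result $r_{\hat\theta}$.

We claim $\mathbb P(\hat\theta_t\ne\theta_t)\ge1/4$. The data outside group $t$ are independent of that group and of $\theta_t$.

- Under the KL condition, apply Fano's inequality with reference law $P_0^{\otimes sB}$. The success probability $p$ satisfies $\mathrm{kl}(p,1/B)\le\frac16\log B$, where $\mathrm{kl}$ is the binary divergence. But $\mathrm{kl}(3/4,1/B)>\frac16\log B$ for every $B\ge2$.
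- Under the TV condition, the two hypotheses are at distance at most $1/2$.

By Markov's inequality and condition 1, $U\le Cn$ with probability at least $0.95$. The point $x_0$ alone supplies $n$ examples with probability at least $0.95$. So, with probability at least $0.25-0.1-0.05-0.05=0.05$, the learner is run and group $t$ contributes at least $\rho/(Cn)$ to (1). Sum over $t$. ∎

### E. Proof of the lower bound in Theorem 1

Choose $q\in\mathcal Q$ with $k$ coordinates below $1-c_e$. For each corresponding label, $g_j$ is positive at vertex $j$ and negative at the uniform vector. So the hyperplane $\{g_j=0\}$ meets the relative interior of $\Delta_K$. By exclusivity, $g=g_j$ near every such meeting point, and the $k$ hyperplanes are distinct. Fix one such point $\eta^\circ$ and its label $j$.

**The first term.** Choose $w$ with $\sum_yw_y=0$ and $g_j(w)=1$. Let $Q_1,Q_0$ be the point masses at $(n/v)(\eta^\circ\pm\delta w)$, where $\delta=c\min\{1,\sqrt{v/n}\}$. Then $\mathrm{KL}(P_1\|P_0)\lesssim n\delta^2/v$. For small $c$, Lemma 2 with $s=1$, $B=2$ and $\rho=n\delta/v$ gives $\mathfrak M\gtrsim\min\{1,\sqrt{v/n}\}$.

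Put $\omega=(v/d)\log(1+n/d)$. If $\omega\ge\log2$, the second term is $\lesssim(d/n)\sqrt\omega\le\sqrt{v/n}$, and we are done. If $v>d$, then either $n\le v$ or $\omega\ge\log2$, and we are again done. Assume from now on that $v\le d$ and $\omega<1$.

**Matching moments.** We claim there are finitely supported laws $\nu_0$ on $\{g<0\}\cap\Delta_K$ and $\nu_1$ on $\{g>0\}\cap\Delta_K$ whose moments agree through degree $k-1$. For $k=1$ this is trivial.

For $k\ge2$, map both sets by the nonconstant monomials of degree less than $k$ in $\eta_1,\dots,\eta_{K-1}$. Suppose the convex hulls of the images are disjoint. Separation then gives a nonzero polynomial of degree less than $k$ that is nonpositive on $\{g<0\}$ and nonnegative on $\{g>0\}$. By continuity it vanishes on a relatively open part of each of the $k$ hyperplanes. It therefore has $k$ distinct linear factors, a contradiction. A common point of the hulls supplies $\nu_0,\nu_1$.

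**Hiding the higher moments.** Set
$$s=\lfloor d/v\rfloor,\quad B=1+\lceil n/d\rceil,\quad \pi=\tfrac1{20}\min\{1,n/d\},\quad\lambda=c\min\{\pi,\omega^{1/(2k)}\}.$$
Under $Q_i$, take $u=\eta^\circ$ with probability $\pi$. Otherwise take $u=\lambda\eta$ with $\eta\sim\nu_i$. In multi-index notation,
$$P_i(a)=\pi\exp(-1)\frac{(\eta^\circ)^a}{a!}+(1-\pi)\exp(-\lambda)\frac{\lambda^{|a|}\,\mathbb E_{\nu_i}\eta^a}{a!}.$$
The two laws agree when $|a|<k$, and otherwise differ by at most $\lambda^{|a|}/a!$. With $\Theta=\sum_y1/\eta_y^\circ$, the multinomial theorem gives
$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le\frac3\pi\sum_{t\ge k}\frac{(\Theta\lambda^2)^t}{t!}\lesssim\frac{\lambda^{2k}}\pi.$$

Since $\pi\log B\asymp\log(1+n/d)$, condition 3 of Lemma 2 holds for small $c$. Condition 1 holds because $\mathbb E|u|\le2\pi$ and $dB\pi\lesssim n$. By Markov's inequality, at least half of $s$ draws are of the second kind with probability at least $1-2\pi\ge0.9$. So condition 2 holds with $\rho\asymp s\lambda$. Hence
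$$\mathfrak M\gtrsim d\lambda/n\asymp\min\{1,(d/n)\,\omega^{1/(2k)}\}.\qquad∎$$

### F. Proof of the lower bound in Theorem 2

Let the client always output label 3, and support all vectors on labels $1,2,3$. Put $\alpha=1-c_e$ and $\beta=c_1+c_e-1>0$. The cost condition says $\alpha>\beta$. We have
$$g_1(u)=\alpha u_1-\beta u_2-bu_3,\qquad g_2(u)=g_1(u)+c_1(u_2-u_1),$$
and all other gains are nonpositive. Take
$$w=(1,1,(\alpha-\beta)/b),\qquad w'=(1,0,\alpha/b).$$
Then $g_1(w)=g_2(w)=g_1(w')=0$ and $g_2(w')=-c_1$. For a small constant $\delta$, set
$$L=n/d,\quad\kappa=\lceil\log2d\rceil,\quad R_0=\max\{\kappa,\sqrt{\kappa L}\},\quad\lambda=\delta\min\{L,R_0/\kappa^2\}.$$
The vectors $u(t)=Lw+\lambda(t-1)w'$ are nonnegative for $t\ge0$. Moreover $g(u(0))=c_1\lambda$, and $g(u(t))=0$ for $t\ge1$.

**Matching moments.** Use the nodes $\mathcal T=\{2,3\}\cup\{1,4,9,\dots,\kappa^2\}$ and the Lagrange weights $\ell_t=\prod_{t'\in\mathcal T\setminus\{t\}}t'/(t'-t)$. Every polynomial of degree at most $\kappa$ satisfies $p(0)=\sum_t\ell_tp(t)$. For $j\le\kappa$,
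$$\prod_{i\le\kappa,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(\kappa!)^2}{(\kappa-j)!(\kappa+j)!}\le2,$$
so $|\ell_{j^2}|\le12/|(j^2-2)(j^2-3)|$. The weights $\ell_2,\ell_3$ are bounded because $\prod_ii^2/|i^2-t|$ converges for $t=2,3$. Thus $\sum_tt|\ell_t|\le C$.

Let $Z_0=\sum_{\ell_t>0}\ell_t=1+\sum_{\ell_t<0}|\ell_t|$, which lies in $[1,C]$. Define two laws:

- $\nu_0$ puts mass $\ell_t/Z_0$ at each node with $\ell_t>0$.
- $\nu_1$ puts mass $1/Z_0$ at $0$ and mass $|\ell_t|/Z_0$ at each node with $\ell_t<0$.

They have bounded means and equal moments through degree $\kappa$. Let $Q_i$ be the law of $u(t)$ for $t\sim\nu_i$.

**Bounding the distance.** Extend the probability mass function of $\operatorname{Poi}(Lw+zw')$ to complex $z$. With $u=Lw+zw'$, its $\ell_1$ norm is $\exp\sum_y(|u_y|-\operatorname{Re}u_y)$. For $x>0$ and complex $\zeta$,
$$|x+\zeta|-x-\operatorname{Re}\zeta\le\min\{2|\zeta|,|\zeta|^2/(2x)\}.$$
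So the norm is at most $\exp(C\kappa)$ on the circle $|z|=R_0$. By Cauchy's formula, the $j$th Taylor coefficient has $\ell_1$ norm at most $\exp(C\kappa)R_0^{-j}$.

On our supports $|\lambda(t-1)|\le\delta R_0$, and the terms of degree at most $\kappa$ cancel. For small $\delta$,
$$\|P_1-P_0\|_1\le2\exp(C\kappa)\sum_{j>\kappa}\delta^j\le\exp(-\kappa)\le\frac1{2d}.$$

Apply Lemma 2 with $v=1$, $s=d$ and $B=2$. The last display is condition 3. Condition 1 follows from $\mathbb E|u|\lesssim L$. For large $d$, Chebyshev's inequality gives condition 2 with $\rho=c_1\lambda d/(2Z_0)$. The resulting bound $d\lambda/n$ has the claimed order. ∎

### G. Proof of the upper bound in Theorem 2

Refine the cells by the client's label. On each cell the gains are then linear forms $g_j(u)$, as in Appendix D. We first construct a statistic for one cell.

**Lemma 3.** *For all sufficiently large $\kappa$ there is a function $F$ with $|F(a',a)-g(a')|\lesssim\exp(\kappa)\sqrt{|a'|+\kappa}$ and the following property. If $a',a$ are independent $\operatorname{Poi}(u)$ vectors and $\delta(u)=\sqrt{(|u|+\kappa)/\kappa^3}$, then*
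$$g(u)\ge0\ \Rightarrow\ \mathbb EF\ge c\,g(u)-C\delta(u),\qquad g(u)\le0\ \Rightarrow\ \mathbb EF\le c\,g(u)+C\delta(u).$$

*Proof.* Given $a'$, put $L=|a'|+\kappa$, $\tau=2b\sqrt{\kappa L}$ and $\epsilon=\Gamma\sqrt{L/\kappa^3}$, where $\Gamma$ is a large constant chosen below. For large $\kappa$ we have $\epsilon\le\tau$.

**Step 1: an entire function with nearly the right sign.** Let $\phi(s)=(1-\sinh\sqrt s/\sqrt s)^2$, and define the entire function
$$f(u)=C_0\epsilon\sum_{j=1}^K\cosh^2\!\Big(2K\sqrt{g_j(u)/\epsilon}\Big)-\int_\epsilon^{2\tau}\prod_{j=1}^K\phi(g_j(u)/t)\,dt.$$
On the real line, $\phi\ge0$. It is at least $(1-\sin1)^2$ for $s\le-1$, and at most $s^2\exp(2\sqrt s)$ for $s\ge0$. For complex $s$, $|\phi(s)|\le4\exp(2\operatorname{Re}\sqrt s)$, with the principal root.

If $-2\tau\le g(u)\le0$, each $\cosh^2$ term is a squared cosine. The integrand is bounded below by a constant for $t\le|g(u)|$. Thus
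$$f(u)\le c\,g(u)+C\epsilon. \tag{5}$$
If $x=g(u)/\epsilon\ge0$, the integral is at most $4^K\epsilon x^2\exp(2K\sqrt x)$. The first term is at least $C_0\epsilon\exp(4K\sqrt x)/4$. A large $C_0$, depending only on $K$, therefore gives
$$f(u)\ge g(u). \tag{6}$$
For real $s$ we have $\operatorname{Re}\sqrt{s+z}\le\sqrt{\max(s,0)+|z|}$. So whenever $g(u)\le2\tau$ and $z\in\mathbb C^K$,
$$|f(u+z)|\le C\tau\exp\Big(4K\sqrt{(2\tau+b\|z\|_1)/\epsilon}\Big). \tag{7}$$

**Step 2: estimating $f$.** Define $\hat f$ by the expansion $\exp(\sum_yu_y)f(u)=\sum_a\hat f(a)u^a/a!$. Then $\mathbb E\hat f(a)=f(u)$. Let $\zeta$ be a standard complex Gaussian vector. With coordinatewise products,
$$\mathbb E\hat f(a)^2\le\mathbb E|f(u+\sqrt u\,\zeta)|^2. \tag{8}$$
To check this, note that $\exp\langle s,u\rangle$ has estimator $(1+s)^a$. For two such functions with real parameters $s,s'$, the inner products corresponding to the two sides of (8) both equal $\exp\langle s+s'+ss',u\rangle$. Differentiating in $s,s'$ gives equality for polynomials. Apply this to the Taylor polynomials of $f$ at $u$. Their estimators converge pointwise to $\hat f$, and monomials in $\zeta$ are orthogonal, so Fatou's lemma gives (8).

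**Step 3: the statistic.** Let $\Lambda=|u|+\kappa$, and let $\mathcal G$ be the event $\|a'-u\|_1\le\frac12\sqrt{\kappa\Lambda}$. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le2K\exp(-4\theta\kappa)$ with $\theta=1/(64K^2)$. On $\mathcal G$ we have $\Lambda/2\le L\le3\Lambda/2$ and $|g(a')-g(u)|\le\tau/2$.

Set $F=g(a')$ if $|g(a')|>\tau$. Otherwise let $F$ be $\hat f(a)$ clipped at $\pm\exp(\theta\kappa)\sqrt L$. Then $|F-g(a')|\lesssim\exp(\theta\kappa)\sqrt L$.

Condition on $a'\in\mathcal G$. In the first case, $F$ has the sign of $g(u)$ and at least two thirds of its magnitude. In the second case, $|g(u)|\le2\tau$, and
$$\sqrt{\frac{2\tau+b\|\sqrt u\,\zeta\|_1}{\epsilon}}\le\frac C{\sqrt\Gamma}\big(\kappa+\kappa^{3/4}\|\zeta\|_2^{1/2}\big)\le\frac{2C}{\sqrt\Gamma}\big(\kappa+\|\zeta\|_2^2\big).$$
For large $\Gamma$, (7) and (8) give $\mathbb E\hat f(a)^2\lesssim\kappa L\exp(\theta\kappa/2)$. Clipping therefore changes the mean by at most $C\kappa\exp(-\theta\kappa/2)\sqrt L\lesssim\delta(u)$. Since $\epsilon\lesssim\delta(u)$, (5) and (6) give the required inequalities conditionally on $a'\in\mathcal G$.

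Finally, $\mathbb E(F-g(u))^2\lesssim\exp(2\theta\kappa)\Lambda$. By Cauchy–Schwarz, replacing $F$ by $g(u)$ on $\mathcal G^c$ changes its mean by at most $C\exp(-\theta\kappa)\sqrt\Lambda\lesssim\delta(u)$. ∎

**The learner.** Take $\kappa=\frac18\log d$. Let $a'_S(A)$ and $a_S(A)$ be the label counts in $A\cap S$ from two independent samples. Their mean is $u_S(A)=n\int_{A\cap S}\eta\,d\mu$. Use rule (2) with
$$T(A)=\sum_SF_S(A),\qquad F_S(A)=F(a'_S(A),a_S(A)).$$

If $A\subseteq r^*$, then $g(u_S)=\rho_S$. If $A\cap r^*=\emptyset$, convexity and homogeneity give $g(u_S)\le-\rho_S$. By Cauchy–Schwarz,
$$\sum_S\delta(u_S)\lesssim\beta_0:=\sqrt{d(n+d\kappa)/\kappa^3}.$$
Put $\xi=\sup_A|T(A)-\mathbb ET(A)|$. Lemma 3 and (1) give
$$c\,n\operatorname{Reg}(\hat r)-C\beta_0-2\xi\le\Phi(\hat r)\le\Phi(r^*)\le C\beta_0+2\xi.$$

It remains to bound $\mathbb E\xi$. Let $\tilde F_S$ be computed from an independent copy of the data, and put $V=\sup_A\sum_S(F_S(A)-\tilde F_S(A))^2$. Lemma 3 and (4), applied within each cell, give
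$$\mathbb EV\lesssim\exp(2\kappa)(n+d\kappa)+vn\lesssim d^{1/4}(n+d\kappa).$$
Symmetrize by swapping the two copies independently in each cell. On the $N$ combined examples, $\mathcal A$ has at most $(N+1)^{2v}$ traces. The maximal inequality for finitely many sub-Gaussian variables and Cauchy–Schwarz give
$$\mathbb E\xi\lesssim\sqrt{v(1+\log n)\,\mathbb EV}\lesssim d^{1/4}\sqrt{n+d\kappa}\lesssim\beta_0.$$
Hence $\mathbb E\operatorname{Reg}(\hat r)\lesssim\beta_0/n\asymp d/(n\kappa)+\sqrt{d/(n\kappa^3)}$. ∎

### H. Proof of Proposition 1

In both parts, leftover mass goes to a point that has a uniform label and is never sent.

(a) Give each of $d$ points its own cell, mass $\min\{1/d,1/(2n)\}$, and a fixed label chosen uniformly at random. The Bayes system sends all these points, at cost $c_e$. Each point is unseen with probability at least $1/2$, and then every system has expected cost at least $1/2$ on it. Summing proves the claim.

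(b) Take two copies of $\mathbb F_2^d$, each uniform with mass $p=\min\{1/2,d/(20n)\}$. Let $\mathcal R$ consist of the two copies. Let $\mathcal E$ consist of the linear functionals, acting identically on both; its VC dimension is $d$. Label a uniformly chosen copy by a uniformly random functional, and the other by independent fair coins. This distribution is well specified.

With probability at least $4/5$, at most $d/2$ examples fall in the two copies. Given this, their vectors are linearly dependent with probability at most $(2^{\lfloor d/2\rfloor}-1)2^{-d}\le1/4$. When the vectors are independent, the labels are uniform whichever copy was chosen. The learner thus selects the wrong copy with probability at least $3/10$, and then has regret at least $p(1/2-c_e)$. ∎
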